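\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newcommand{\cc}{\bar{\bar{c}}}

\begin{document}
\title{A Short Proof of the Lyapunov Theorem for Regional Input-to-State Practical Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem on which El-Ferik, Siddiqui and Lewis base their analysis of distributed nonlinear model predictive control: a discrete-time system with an input-to-state practical stability (ISpS) Lyapunov function on a compact robustly invariant set is regionally ISpS, with gains of a prescribed form. The proof sums the dissipation inequality and looks at the last instant at which the state is below the resulting threshold. It needs no comparison lemma, no invariant sublevel set and no attractivity argument. The outcome is one closed-form estimate, from which the prescribed gains are read off. For agents that each have such a Lyapunov function, ISpS of the team follows whenever the exchanged signals stay admissible and uniformly bounded.
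\end{abstract}

\section{Introduction}\label{S:intro}
Predictive controllers that act on compressed or delayed information face errors that do not vanish, so their stability is usually expressed as input-to-state practical stability (ISpS). El-Ferik, Siddiqui and Lewis \cite{ElFerik} rest their study of vehicle formations on one general result, \cite[Theorem 1]{ElFerik}, which turns a regional ISpS Lyapunov function into a bound on the trajectories. Its proof descends from the one given by Jiang and Wang \cite{JiangWang} for input-to-state stability (ISS). There, the decrease of the Lyapunov function $V$ is rewritten in terms of $V$ itself, the resulting scalar map is made monotone, a sublevel set is shown to be invariant, and a comparison lemma is applied outside that set. A practical version is found in \cite{Limon}. Magni et al.\ \cite{Magni} and Franco et al.\ \cite{Franco} treat the regional case, where $V$ has an upper bound only on a smaller set, by also proving that this set is reached in finite time. The proof in \cite{ElFerik} refers to \cite{Franco} for invariance and attractivity, and to \cite{JiangWang} for the comparison lemma. Comparison arguments remain in use in later work \cite{Geiselhart,Farzin}. Shorter proofs are known under more convenient hypotheses. Power-law bounds lead to a geometric series \cite{Lazar}, and a decrease condition in maximum form can be iterated \cite{Noroozi}, although bringing a dissipation inequality into that form again requires a monotone scalar contraction. In continuous time there is a second route, through integral estimates \cite{Sontag}. The integrated dissipation inequality shows that the state becomes small at some instant, and a superposition theorem then gives ISS \cite{Mironchenko,Jacob}. This route is the closest to ours, and the averaging step below is its discrete counterpart. Selecting a small term of a bounded sum is also familiar in predictive control \cite{Grimm}, and last-visit times are a classical device, used for instance in \cite{Jacob}.

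In this note, we let the threshold for ``small'' depend on the current time and take the \emph{last} instant at which it is met. This bounds the current state at once, so that neither a comparison lemma nor a superposition theorem is needed. We have not found the resulting estimate in the literature. The note contains: (a) a self-contained proof of that estimate in a few lines; (b) Theorem 1 of \cite{ElFerik}, under its original hypotheses and with its gain formulas; (c) regional ISS when the offsets vanish and $V$ is bounded; (d) ISpS of a team whose exchanged signals stay admissible and uniformly bounded. Theorems 2 and 3 of \cite{ElFerik} check that particular cost functions are ISpS Lyapunov functions and then invoke the general result. Those checks are not revisited here.

\section{Preliminaries}\label{S:prelim}
We keep the notation of \cite{ElFerik}. The Euclidean norm is $|\cdot|$, the identity function is $\mathcal{I}$, and $\mathcal{K}$, $\mathcal{K}_\infty$, $\mathcal{KL}$ are the usual classes of comparison functions. The system is $x_{t+1}=f(x_t,w_t)$ with $x_t\in\mathbb{R}^n$. An input is a sequence $w$ with values in a given set $W$ and with $|w|_\infty\triangleq\sup_t|w_t|<\infty$. A set $\Xi$ is robust positively invariant (RPI) if $f(\Xi\times W)\subseteq\Xi$. Throughout, $\Xi$ is a compact RPI set, $R\triangleq\max_{x\in\Xi}|x|$, and $\Omega\subseteq\Xi$ has the origin in its interior. The system is regionally ISpS in $\Xi$ if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal{K}$ and $c\ge0$ such that
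\begin{equation}\label{E:isps}
|x_t|\le\beta(|x_0|,t)+\gamma(|w|_\infty)+c
\end{equation}
for all $x_0\in\Xi$, all inputs and all $t\ge0$. It is regionally ISS if $c=0$ is possible. Since \eqref{E:isps} always holds with $c=R$, the content of an ISpS theorem lies in its formulas for $\beta$, $\gamma$ and $c$.

A nonnegative function $V$ is an ISpS Lyapunov function in $\Xi$ if there are $\alpha_1,\alpha_2,\alpha_3,\sigma_3\in\mathcal{K}_\infty$, $\sigma_1,\sigma_2\in\mathcal{K}$ and $\bar c,\cc\ge0$ such that, for all $v,v'\in W$,
\begin{align}
V(x,v)&\ge\alpha_1(|x|), && x\in\Xi,\label{E:low}\\
V(f(x,v),v')-V(x,v)&\le-\alpha_2(|x|)+\sigma_1(|v|)+\sigma_2(|v'|)+\bar c, && x\in\Xi,\label{E:diss}\\
V(x,v)&\le\alpha_3(|x|)+\sigma_3(|v|)+\cc, && x\in\Omega.\label{E:up}
\end{align}
Neither $f$ nor $V$ has to be continuous. The further requirements of \cite{ElFerik}, that $f(0,0)=0$, that $\Omega$ be RPI and that $\bar c,\cc>0$, will not be used.

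The offset $c$ in \cite{ElFerik} involves a constant $d>0$ such that
\begin{equation}\label{E:dsource}
V(x,v)\le V(y,v')+d,\qquad x\in\Xi\backslash\Omega,\quad y\in\Omega,\quad v,v'\in W.
\end{equation}
We need less. Let $d_0\in[0,\infty]$ be the least value for which
\begin{equation}\label{E:d0}
V(x,v)\le\alpha_3(|x|)+\sigma_3(|v|)+\cc+d_0,\qquad x\in\Xi,\quad v\in W,
\end{equation}
and call a real number $d$ \emph{admissible} if $d\ge\min\{d_0,\alpha_1(R)\}$. Every $d$ satisfying \eqref{E:dsource} is admissible, because taking $y=0$, $v'=v$ and using \eqref{E:up} gives $d_0\le d$. We have $d_0=0$ if $\Omega=\Xi$, and $d_0<\infty$ if $V$ is bounded on $\Xi\times W$. The alternative $\alpha_1(R)$ ensures that an admissible constant exists even when \eqref{E:dsource} has no solution, which can happen (see Section \ref{S:ex}).

\section{Stability Analysis}\label{S:stab}
We begin with the estimate from which the other results are derived. Put
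\begin{equation*}
\sigma\triangleq\sigma_1+\sigma_2+\sigma_3,\qquad
\varphi\triangleq\mathcal{I}+\alpha_3\circ\alpha_2^{-1}\in\mathcal{K}_\infty .
\end{equation*}

\begin{thm}\label{T:main}
Let $V$ be an ISpS Lyapunov function in $\Xi$ and let $d$ be admissible. Then, for all $x_0\in\Xi$, all inputs and all $t\ge0$,
\begin{equation}\label{E:main}
\alpha_1(|x_t|)\le\varphi\left(\frac{\alpha_3(|x_0|)}{t+1}+\sigma(|w|_\infty)+\bar c+\cc+d\right).
\end{equation}
\end{thm}
\begin{proof}
Fix $t$ and let $\theta$ be the argument of $\varphi$ in \eqref{E:main}. The trajectory stays in $\Xi$. If $d\ge\alpha_1(R)$, then $\alpha_1(|x_t|)\le d\le\varphi(\theta)$, so we may assume $d\ge d_0$. Write $V_k=V(x_k,w_k)$, $e=\sigma_1(|w|_\infty)+\sigma_2(|w|_\infty)+\bar c$ and $b=\sigma_3(|w|_\infty)+\cc+d$, so that $\theta=\alpha_3(|x_0|)/(t+1)+e+b$. By \eqref{E:diss} and \eqref{E:d0},
\begin{equation}\label{E:two}
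V_{k+1}\le V_k-\alpha_2(|x_k|)+e,\qquad 0\le V_k\le\alpha_3(|x_k|)+b.
\end{equation}
Summing the first inequality and using the second gives
\begin{equation}\label{E:sum}
\sum_{k=0}^{t}\alpha_2(|x_k|)\le V_0+(t+1)e\le(t+1)\theta .
\end{equation}
Hence there is a largest $m\in\{0,\dots,t\}$ with $\alpha_2(|x_m|)\le\theta$. By \eqref{E:two}, the step from $m$ raises $V$ by at most $e$, and each step from $k$ with $m<k<t$ lowers it, because $\alpha_2(|x_k|)>\theta\ge e$. Therefore
\begin{equation*}
\alpha_1(|x_t|)\le V_t\le V_m+e\le\alpha_3(\alpha_2^{-1}(\theta))+b+e\le\varphi(\theta).\qedhere
\end{equation*}
\end{proof}

We apply this estimate first to a single agent, whose neighbors act as an external input, and then to a team.

\subsection{Stability of an Individual Agent}
The gains of \cite{ElFerik} are obtained by splitting the sum in \eqref{E:main}.

\begin{corol}[Theorem 1 of \cite{ElFerik}]\label{C:gains}
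Let $V$ be an ISpS Lyapunov function in $\Xi$ and let $d$ be admissible. Put $\hat\beta(r,t)\triangleq\varphi(2r/(t+1))$, which is of class $\mathcal{KL}$, and take any $\mu,\hat\gamma\in\mathcal{K}_\infty$ with $\hat\gamma\ge\varphi$. Then the system is regionally ISpS in $\Xi$, and \eqref{E:isps} holds with
\begin{align}
\beta(r,t)&=\alpha_1^{-1}\big(3\hat\beta(3\alpha_3(r),t)\big),\nonumber\\
\gamma(s)&=\alpha_1^{-1}\big(3\big[\hat\gamma(3\sigma(s))+\hat\beta(3\sigma_3(s),0)\big]\big),\nonumber\\
c&=\alpha_1^{-1}\big(3\big[\hat\beta(3(\cc+d),0)+\hat\gamma(\mu(3\cc))+\hat\gamma(3\bar c)\big]\big).\label{E:c}
\end{align}
If also $\hat\gamma\ge\alpha_1\circ\varphi$, then $\hat\gamma$ may be replaced by $\alpha_1^{-1}\circ\hat\gamma$ in \eqref{E:c}.
\end{corol}
\begin{proof}
Since $\frac16+\frac13+\frac16+\frac13=1$, we have $a_1+a_2+a_3+a_4\le\max\{6a_1,3a_2,6a_3,3a_4\}$. So \eqref{E:main} gives
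\begin{equation*}
\alpha_1(|x_t|)\le\max\big\{\hat\beta(3\alpha_3(|x_0|),t),\ \varphi(3\sigma(|w|_\infty)),\ \hat\beta(3(\cc+d),0),\ \varphi(3\bar c)\big\}.
\end{equation*}
The first entry is at most $\alpha_1(\beta(|x_0|,t))$, the second is at most $\alpha_1(\gamma(|w|_\infty))$, and the last two are at most $\alpha_1(c)$. For the final assertion, use $\alpha_1^{-1}\circ\hat\gamma\ge\varphi$ in the last entry.
\end{proof}

\subsection*{Remark 1}
The formula for $c$ printed in \cite{ElFerik} has an unclosed parenthesis and an extra $\alpha_1^{-1}$ in front of each $\hat\gamma$. The last sentence of Corollary \ref{C:gains} covers this literal form, for example with $\hat\gamma=\max\{\varphi,\alpha_1\circ\varphi\}$.

The statement in \cite{ElFerik} only asks for some $\hat\gamma\in\mathcal{K}_\infty$, but its proof selects $\hat\gamma=(\alpha_3+\sigma_3+\mathcal{I})\circ\underline\alpha_2^{-1}\circ\rho^{-1}$, where $\underline\alpha_2(s)=\min\{\alpha_2(s/3),\sigma_3(s/3),\mu(s/3)\}$ and $\rho,\mathcal{I}-\rho\in\mathcal{K}_\infty$. This choice also satisfies $\hat\gamma\ge\varphi$. Indeed, $u=\underline\alpha_2^{-1}(\rho^{-1}(s))$ has $\alpha_2(u)\ge s$ and $\sigma_3(u)\ge s$, whence $\hat\gamma(s)\ge\alpha_3(u)+\sigma_3(u)\ge\varphi(s)$.

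No decay rate is asserted in \cite{ElFerik}. The rate $1/(t+1)$ in \eqref{E:main} is explicit but need not be sharp, and a comparison argument can give a faster one, as it does for power-law bounds \cite{Lazar}.

\subsection{Estimates without the Constant $d$}
The constant $d$ need not be small when $\bar c$ and $\cc$ are. It can be removed in two ways. The first extends the local upper bound to all of $\Xi$, as is customary in predictive control \cite{Limon}. The second gives an ultimate bound that depends only on the local upper bound, as in \cite{Magni,Franco}.

\begin{corol}\label{C:nod}
Let $V$ be an ISpS Lyapunov function in $\Xi$, and let $r_0>0$ be such that $\{x:|x|\le r_0\}\subseteq\Omega$.
\begin{enumerate}
\item If $d_0<\infty$, then \eqref{E:main} holds with $d=0$ once $\alpha_3(r)$ is replaced by $\alpha_3(r)+d_0r/r_0$, both there and in $\varphi$. If moreover $\bar c=\cc=0$, the system is regionally ISS in $\Xi$.
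\item If $x_0\in\Xi$ and $e=\sigma_1(|w|_\infty)+\sigma_2(|w|_\infty)+\bar c<\alpha_2(r_0)$, then, with the original $\varphi$,
\begin{equation*}
\limsup_{t\to\infty}V(x_t,w_t)\le\varphi\big(\sigma(|w|_\infty)+\bar c+\cc\big).
\end{equation*}
\end{enumerate}
\end{corol}
\begin{proof}
1) Outside $\Omega$ we have $d_0\le d_0|x|/r_0$. By \eqref{E:d0}, the enlarged $\alpha_3$ therefore satisfies \eqref{E:up} on all of $\Xi$, and $d=0$ is admissible for it. Apply Theorem \ref{T:main}, and note that \eqref{E:c} gives $c=0$ when $\bar c=\cc=d=0$.

2) Put $\theta_t=e+V_0/(t+1)$. The first inequality in \eqref{E:sum} uses only \eqref{E:diss} and $V\ge0$, so there is a largest $m\le t$ with $\alpha_2(|x_m|)\le\theta_t$, and $V_t\le V_m+e$ as before. For large $t$ we have $\theta_t\le\alpha_2(r_0)$, so $x_m\in\Omega$. Then \eqref{E:up} gives $V_t\le\alpha_3(\alpha_2^{-1}(\theta_t))+\sigma(|w|_\infty)+\bar c+\cc$. Let $t\to\infty$.
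\end{proof}

\subsection{Stability of a Team of Agents}
Consider $N$ closed-loop agents $x^i_{t+1}=\tilde f^i(x^i_t,w^i_t)$, where $w^i_t$ is the information that agent $i$ receives from its neighbors. Let $x_t=(x^1_t,\dots,x^N_t)$.

\begin{corol}\label{C:team}
Let each agent have an ISpS Lyapunov function in $\Xi^i$ with input set $W^i$, and let $\beta^i,\gamma^i,c^i$ be given by Corollary \ref{C:gains}. Suppose that there are constants $\bar w^i$ such that $w^i_t\in W^i$ and $|w^i_t|\le\bar w^i$ along all trajectories starting in $\prod_i\Xi^i$. Then the team is regionally ISpS in $\prod_i\Xi^i$, with
\begin{equation}\label{E:team}
|x_t|\le\sum_{i=1}^N\beta^i(|x_0|,t)+\sum_{i=1}^N\big(\gamma^i(\bar w^i)+c^i\big).
\end{equation}
\end{corol}
\begin{proof}
Add the $N$ estimates \eqref{E:isps}, using $|x_t|\le\sum_i|x^i_t|$ and $|x^i_0|\le|x_0|$.
\end{proof}

\subsection*{Remark 2}
The inclusion $w^i_t\in W^i$ is a standing assumption in \cite{ElFerik}, and the bound $\bar w^i$ is automatic when $w^i_t$ consists of states in the compact sets $\Xi^j$. In that setting, Corollary \ref{C:team} gives the ISpS conclusion of \cite[Theorem 4]{ElFerik} for any network. It does not use the small gain inequality imposed there, which reads
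\begin{equation}\label{E:sg}
V^i>\max_j\bar\gamma_{ij}(V^j),\qquad
\bar\gamma_{ij}=\alpha^i_1\circ(\bar\alpha^i)^{-1}\circ\sigma^i_1\circ(\alpha^j_1)^{-1}.
\end{equation}
Here $j$ runs over the neighbors of $i$, and \cite[Remark 1]{ElFerik} allows $\bar\alpha^i=(1+\bar k^i)\alpha^i_2$ with $\bar k^i>0$. The offset in \eqref{E:team} can be large, and the second example below shows that \eqref{E:sg} does not guarantee a small one. Conditions on the cycles of the gain graph, which do yield ISS of a network, are given in \cite{Noroozi}.

\section{Illustrative Examples}\label{S:ex}
The first example shows that \eqref{E:dsource} may have no solution although $\Omega$ is RPI, and that $d_0<\infty$ cannot be dropped from the first part of Corollary \ref{C:nod}. Let $\Xi=[-2,2]$, $\Omega=[-1,1]$, $W=\{0\}$ and $p_k=1+1/k$ for $k\ge1$. Omitting the input, set $f(p_k)=p_{k-1}$ for $k\ge2$ and $f=0$ elsewhere. Set $V(p_k)=2k$ and $V(x)=|x|$ elsewhere. Then \eqref{E:low}--\eqref{E:up} hold with $\alpha_1=\alpha_2=\alpha_3=\mathcal{I}$ and any $\bar c,\cc\ge0$, but $V$ is unbounded on $\Xi\backslash\Omega$. The trajectory from $p_{t+1}$ has $x_t=2$. Thus \eqref{E:isps} forces $2\le\beta(2,t)+c$ for all $t$, that is, $c\ge R$.

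The second example is a team of two scalar agents that exchange their states: $\tilde f^i(x,v)=v$, $w^1_t=x^2_t$, $w^2_t=x^1_t$ and $\Xi^i=\Omega^i=W^i=[-1,1]$. For $\eta>0$, the function $V(x,v)=|x|+|v|+\eta$ satisfies
\begin{equation*}
V(\tilde f^i(x,v),v')-V(x,v)=-|x|+|v'|.
\end{equation*}
It is therefore an ISpS Lyapunov function for each agent, with all six comparison functions equal to $\mathcal{I}$ and $\bar c=\cc=\eta$. Along every trajectory of the team, $V^1=V^2$ is a positive constant. Since $\bar\gamma_{ij}=\mathcal{I}/(1+\bar k^i)$, inequality \eqref{E:sg} holds at every state and for all $\bar k^i>0$. Yet $(1,1)$ is an equilibrium, so every ISpS estimate for the team has offset at least $\sqrt2$, however small $\eta$ is.

\section{Conclusion}\label{S:concl}
The regional ISpS Lyapunov theorem of \cite{ElFerik} follows from one summation and the choice of one index. The resulting estimate \eqref{E:main} is explicit in the data of the Lyapunov function and implies the gain formulas of \cite{ElFerik}. It also gives regional ISS when the offsets vanish and the Lyapunov function is bounded. The price of the short argument is a decay rate that may be conservative.

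\end{document}
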